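# A short proof of the Minty vector variational-like principle for nonsmooth pseudoinvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of a theorem of Ansari, Rezaie and Zafarani that relates efficient solutions of a vector optimization problem to two generalized Minty vector variational-like inequalities. The objectives are locally Lipschitz and pseudoinvex on an invex set, with respect to a map $\eta$ satisfying Condition C. Both implications of the theorem follow from one elementary scalar lemma, without any mean value theorem or generalized monotonicity. The continuity of $\eta$ assumed in the original theorem is not needed, and skewness of $\eta$ is needed only for the necessary condition for efficiency.

**Keywords** Minty vector variational-like inequalities · Efficient solutions · Pseudoinvexity · Condition C · Clarke's generalized subdifferential

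## 1 Introduction

Giannessi [9] characterized the efficient solutions of a differentiable convex vector optimization problem by a vector variational inequality of Minty type. Yang et al. [13] weakened convexity to pseudoconvexity, and Yang and Yang [11] treated differentiable pseudoinvex functions. Nonsmooth versions are given in [2,5] for Dini derivatives and in [1] for invex functions. Ansari et al. [3, Theorem 6] considered locally Lipschitz pseudoinvex functions and Clarke's subdifferential. Their argument passes through semi-strict prequasiinvexity, prequasiinvexity, quasiinvexity and quasimonotonicity. It applies Lebourg's mean value theorem to each component, and then merges the resulting points by a case analysis repeated over the components.

The work closest in method to ours is that of Crespi and coauthors on Dini derivatives [5–7]. In [6,7], a lower semicontinuous pseudoconvex function on a segment is first shown to be semistrictly quasiconvex. It is then shown to be strictly decreasing, constant and strictly increasing on three consecutive intervals [6, Propositions 4.13 and 4.14]. The Minty inequality is tested on an initial piece of the segment that serves all scalarizations at once; see the proof of [7, Theorem 3.1]. The idea of using a common initial piece belongs to that line of work. A distinction between constant and nonconstant restrictions to a segment also occurs, for convex maps, in [8].

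In this paper, we prove both parts of [3, Theorem 6] without establishing any of these intermediate properties. The observation is that a pseudoinvex function which does not increase from $x$ to $y$ either takes a value below its value at $x$ somewhere ahead, or is constant along the path. In the first case the definition of pseudoinvexity gives the required subgradient, and in the second the definition of Clarke's derivative does. The only result we quote is the basic formula (1) below. The proof does not use the continuity of $\eta$, and its first part does not use skewness.

## 2 Preliminaries

Let $K\subseteq\mathbb R^n$ be nonempty, let $\eta:K\times K\to\mathbb R^n$, and let $f=(f_1,\dots,f_\ell):\mathbb R^n\to\mathbb R^\ell$. Put $\mathscr I=\{1,\dots,\ell\}$. We study the problem

$$\text{(VOP)}\qquad \text{minimize } f(x)\ \text{ over } x\in K .$$

We call $\bar x\in K$ an *efficient solution* of (VOP) if no $y\in K$ satisfies $f(y)-f(\bar x)\in-\mathbb R^\ell_+\setminus\{\mathbf 0\}$.

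A function $g:\mathbb R^n\to\mathbb R$ is *locally Lipschitz on $K$* if it is Lipschitz on a neighborhood of each point of $K$.

**Definition 1** [4] For such a function and $x\in K$, *Clarke's directional derivative* and *subdifferential* are

$$g^\circ(x;v)=\limsup_{w\to x,\ h\downarrow0}\frac{g(w+hv)-g(w)}{h},\qquad \partial^c g(x)=\{\xi\in\mathbb R^n:\langle\xi,v\rangle\le g^\circ(x;v)\ \text{ for all } v\in\mathbb R^n\}.$$

By [4, Proposition 2.1.2], the set $\partial^c g(x)$ is nonempty and

$$g^\circ(x;v)=\max\{\langle\xi,v\rangle:\xi\in\partial^c g(x)\}\quad\text{for all } v\in\mathbb R^n. \tag{1}$$

**Definition 2** The set $K$ is *invex* w.r.t. $\eta$ if $x+t\eta(y,x)\in K$ whenever $x,y\in K$ and $t\in[0,1]$. The map $\eta$ is *skew* if $\eta(x,y)=-\eta(y,x)$ for all $x,y\in K$.

**Condition C** [10] For all $x,y$ in the invex set $K$ and all $t\in[0,1]$,

$$\eta(x,\,x+t\eta(y,x))=-t\,\eta(y,x), \tag{C1}$$

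$$\eta(y,\,x+t\eta(y,x))=(1-t)\,\eta(y,x). \tag{C2}$$

**Definition 3** A function $g$, locally Lipschitz on $K$, is *pseudoinvex* w.r.t. $\eta$ on $K$ if, for all $w,z\in K$ and $\xi\in\partial^c g(w)$, the inequality $\langle\xi,\eta(z,w)\rangle\ge0$ implies $g(z)\ge g(w)$. Equivalently, for all $w,z\in K$,

$$g(z)<g(w)\quad\Longrightarrow\quad\langle\xi,\eta(z,w)\rangle<0\ \text{ for all }\xi\in\partial^c g(w). \tag{2}$$

The following identity is not new; see [12] and the discussion of its proof in [14]. We include a verification.

**Lemma 1** *Let $K$ be invex w.r.t. a map $\eta$ satisfying Condition C. For $x,y\in K$, put $d=\eta(y,x)$ and $x_t=x+td$. Then*

$$\eta(x_s,x_t)=(s-t)d\quad\text{whenever } 0\le t<s\le1 .$$

*Proof* Put $\mu=(s-t)/s\in(0,1]$. By (C1), $\eta(x,x_s)=-sd$, so $x_t=x_s+\mu\,\eta(x,x_s)$. Applying (C1) again, now with base point $x_s$, gives $\eta(x_s,x_t)=-\mu\,\eta(x,x_s)=(s-t)d$. □

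We do not assume that $x_1=y$.

## 3 Minty vector variational-like inequalities and efficient solutions

Let each $f_i$ be locally Lipschitz on $K$. For $x,\bar x\in K$ and $\zeta_i\in\partial^c f_i(x)$, $i\in\mathscr I$, consider the relation

$$\big(\langle\zeta_1,\eta(x,\bar x)\rangle,\dots,\langle\zeta_\ell,\eta(x,\bar x)\rangle\big)\notin-\mathbb R^\ell_+\setminus\{\mathbf 0\}. \tag{3}$$

We keep the names used in [3] for the two associated problems.

**(GGMVVLIP)** Find $\bar x\in K$ such that, for every $x\in K$, relation (3) holds for *every* choice of $\zeta_i\in\partial^c f_i(x)$, $i\in\mathscr I$.

**(GMVVLIP)** Find $\bar x\in K$ such that, for every $x\in K$, relation (3) holds for *some* choice of $\zeta_i\in\partial^c f_i(x)$, $i\in\mathscr I$.

The next lemma will be used with $t>0$ for the first problem and with $t=0$ for the second.

**Lemma 2** *Let $K$ be invex w.r.t. a map $\eta$ satisfying Condition C, and let $g$ be locally Lipschitz and pseudoinvex w.r.t. $\eta$ on $K$. Let $x,y\in K$ satisfy $g(y)\le g(x)$, and put $d=\eta(y,x)$ and $x_t=x+td$. Then, for all sufficiently small $t\ge0$, there exists $\xi\in\partial^c g(x_t)$ with*

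$$\langle\xi,d\rangle\le0 .$$

*If $g(y)<g(x)$, the inequality can be taken strict.*

*Proof* Suppose first that $g(z)<g(x)$ for some $z\in\{y\}\cup\{x_s:0<s\le1\}$. This includes the case $g(y)<g(x)$. For all small $t\ge0$, continuity gives $g(z)<g(x_t)$, and $\eta(z,x_t)$ is a positive multiple of $d$ by (C2) or Lemma 1. Hence (2) yields $\langle\xi,d\rangle<0$ for every $\xi\in\partial^c g(x_t)$.

Otherwise, $g(y)=g(x)\le g(x_t)$ for all $t\in[0,1]$. If the inequality were strict for some $t\in(0,1)$, then (2) at $w=x_t$, with $z=x$ and with $z=y$, would give both

$$-t\langle\xi,d\rangle<0\quad\text{and}\quad(1-t)\langle\xi,d\rangle<0$$

for $\xi\in\partial^c g(x_t)$, which is impossible. So $t\mapsto g(x_t)$ is constant on $[0,1)$. For $t\in[0,1)$, taking $w=x_{t+h}$ in Definition 1 gives

$$g^\circ(x_t;-d)\ \ge\ \lim_{h\downarrow0}\frac{g(x_t)-g(x_{t+h})}{h}=0 .$$

By (1), some $\xi\in\partial^c g(x_t)$ satisfies $\langle\xi,d\rangle\le0$. □

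**Theorem 1** *Let $K\subseteq\mathbb R^n$ be nonempty and invex w.r.t. a map $\eta$ satisfying Condition C. Let each $f_i$, $i\in\mathscr I$, be locally Lipschitz and pseudoinvex w.r.t. $\eta$ on $K$.*

(a) *Every solution of (GGMVVLIP) is an efficient solution of (VOP).*

(b) *If $\eta$ is skew, then every efficient solution of (VOP) solves (GMVVLIP).*

*Proof* (a) Suppose that $\bar x\in K$ is not efficient. Choose $y\in K$ with $f_i(y)\le f_i(\bar x)$ for all $i$, strictly for at least one. Put $d=\eta(y,\bar x)$ and $x_t=\bar x+td$. Since $\mathscr I$ is finite, Lemma 2 provides a single $t\in(0,1)$ and elements $\zeta_i\in\partial^c f_i(x_t)$ with $\langle\zeta_i,d\rangle\le0$ for all $i$, strictly for at least one. By Lemma 1, $\eta(x_t,\bar x)=td$. Thus (3) fails at $x=x_t$, and $\bar x$ does not solve (GGMVVLIP).

(b) Let $\bar x$ be efficient and let $x\in K$. If $f_j(\bar x)<f_j(x)$ for some $j$, then (2) and skewness give $\langle\zeta_j,\eta(x,\bar x)\rangle>0$ for every $\zeta_j\in\partial^c f_j(x)$. So (3) holds for any choice of subgradients.

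Otherwise, efficiency forces $f(x)=f(\bar x)$. Lemma 2, with $y=\bar x$ and $t=0$, provides $\zeta_i\in\partial^c f_i(x)$ with $\langle\zeta_i,\eta(\bar x,x)\rangle\le0$ for all $i$. By skewness, all entries of the vector in (3) are nonnegative, so (3) holds. □

*Remark 1* Theorem 1 contains Theorem 6 of [3], which assumes in both parts that $\eta$ is skew and that $y\mapsto\eta(x,y)$ is continuous. The proof of part (b) in [3] ends by inferring from pseudoinvexity that some component strictly decreases, although the definition directly gives only weak inequalities. The case $t=0$ of Lemma 2 supplies this step.

*Remark 2* The proof applies unchanged in a real Banach space, where (1) remains valid. It also applies to differentiable functions if $\partial^c g(x)$ is replaced throughout by $\{\nabla g(x)\}$; the last step of Lemma 2 then says that a constant function has derivative zero. The two Minty problems coincide in that setting, and one recovers the characterization of efficiency studied in [11,13].

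The first example shows that skewness cannot be omitted from part (b).

*Example 1* Let $K=[-2,-1]\cup[1,2]$, $\ell=1$, $f(x)=x^2$ and

$$\eta(y,x)=\begin{cases}y-x&\text{if } xy>0,\\ -y-x&\text{if } xy<0.\end{cases}$$

The point $x_t=x+t\eta(y,x)$ stays in the interval of $K$ containing $x$. Hence $\eta(x,x_t)=x-x_t$ and $\eta(y,x_t)=\eta(y,x)+x-x_t$, so $K$ is invex and Condition C holds. Since $f'(x)\eta(y,x)=2|x|(|y|-|x|)$, the function $f$ is pseudoinvex. The point $\bar x=-1$ is efficient, but it does not solve (GMVVLIP), because $f'(2)\eta(2,-1)=-4$.

The second example shows that part (b) fails for (GGMVVLIP), and that "there exists $\xi$" in Lemma 2 cannot be replaced by "for all $\xi$".

*Example 2* Let $K=[0,1]$, $\eta(y,x)=y-x$, $\ell=1$ and $f(x)=\min\{x,0\}$. As $f$ is constant on $K$, it is pseudoinvex there and $\bar x=1$ is efficient. However, $\zeta=1$ belongs to $\partial^c f(0)=[0,1]$, and $\zeta\,\eta(0,1)=-1$. Thus $\bar x$ does not solve (GGMVVLIP). Likewise, $f(1)\le f(0)$ while $\zeta\,\eta(1,0)=1>0$.
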